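# A threshold at half of the columns for the greedy double-block nonlinear Bregman-Kaczmarz method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy double-block nonlinear Bregman-Kaczmarz method updates $\tau$ of the $n$ unknowns and normalizes its step by the sampled part of the gradient. We ask whether a small relaxation parameter $\delta$ can compensate for a small column block, and show that it cannot. On isotropic systems, the unpenalized method converges from almost every initial point if and only if $2\tau/n>\max\{1,\delta\}$. For $\tau<n/2$, we also prove breakdown or doubly exponential growth, with high probability from an open set of initial points. This holds on a class of nonlinear systems of arbitrary conditioning, with or without the sparsity penalty.

**Keywords:** nonlinear equations, column-block method, Polyak step, invariant measure

## 1. Introduction

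Sparse solutions of a nonlinear system $F:\mathbb R^n\to\mathbb R^m$ are often sought through the problem

$$
\min_x\ \lambda\|x\|_1+\tfrac12\|x\|_2^2\quad\text{s.t.}\quad F(x)=0 .
$$

Gower, Lorenz and Winkler [2] introduced a row-action Bregman method for it, and a column-block method was given in [3]. Bao, Li, Xing and Li [1] combined greedy row blocks with random blocks of $\tau$ columns in the greedy double-block nonlinear Bregman-Kaczmarz (GDBNK) method. They left the admissible range of $\tau$ open.

The step of [1] divides by the squared norm of the *sampled* gradient. Their analysis bounds this denominator from below by a singular value of the sampled submatrix. In general that requires full row rank, which is impossible once more than $\tau$ rows are selected. In the best-conditioned case their condition on the relaxation parameter becomes $\delta<2\tau/n$, so every block size appears usable if $\delta$ is small. We ask whether this is true when many rows are selected.

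The closest result is due to Omiya, Poirion and Takeda [4], who study the same normalization in convex minimization. They prove convergence for Haar and Gaussian subspaces of any dimension at least three. For coordinate blocks they show that the expected squared error after *one* step has no uniform bound, already for $\frac12\|x\|_2^2$ [4, Proposition D.2]. This does not decide the long-run behavior. Orabona and D'Orazio [5] prove non-convergence of a related one-dimensional Polyak iteration.

We determine the long-run behavior on isotropic systems for every $\tau$ and $\delta$ (Theorem 1). The condition $\delta<2\tau/n$ is exact for $\delta>1$. For $\delta\le1$ it is replaced by $\tau>n/2$, however small $\delta$ is. The reason is that the updates of all the overlapping blocks preserve one explicit measure, which has finite mass near the solution exactly when $\tau<n/2$. A separate argument shows that the failure below $n/2$ does not depend on isotropy (Theorem 2).

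Several tools are borrowed. The invariance of the Cauchy law under Boole-type maps is classical [6, 7]. Our comparison of forward and backward averages is modeled on fluctuation theorems [8]. Passing to logarithms follows the study of Markov numbers [9], and the averaging argument in Lemma 4 is in the spirit of [10].

Throughout, $\|\cdot\|$ is the Euclidean norm, $F(\hat x)=0$, $z=x-\hat x$ and $z_k=x_k-\hat x$. Entries are written $z^{(j)}$, and $z_J$ is $z$ with the entries outside $J$ set to zero. We fix $1\le\tau<n$, put $a=\tau/n$, and write $\mathbb E_J$ for the average over all blocks $J$ of size $\tau$. "Almost every" refers to Lebesgue measure and "almost surely" to the random blocks.

Section 2 recalls the method and proves four lemmas. Section 3 contains the main theorems, Section 4 gives examples, and Section 5 concludes.

## 2. The double-block iteration

Let $S_\lambda$ denote soft thresholding.

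**Algorithm 1** (GDBNK [1]). Given $x_0^*$, $\delta>0$, $\lambda\ge0$ and $\theta\in[0,1]$, set $x_0=S_\lambda(x_0^*)$ and repeat:

1. Select $I=\{i:|F^{(i)}(x_k)|^2\ge\theta\max_l|F^{(l)}(x_k)|^2\}$, and let $g=\nabla F_{I,:}(x_k)^TF_I(x_k)$.
2. Draw a block $J_k$ of size $\tau$ uniformly, independently of the past.
3. Set $x_{k+1}^*=x_k^*-\delta\|F_I(x_k)\|^2g_{J_k}/\|g_{J_k}\|^2$ and $x_{k+1}=S_\lambda(x_{k+1}^*)$.

The end values $\theta=0$ and $\tau=1$ are not used in [1], but we allow them. The method *breaks down* if $g_{J_k}=0$. In terms of the normalized gradient $h(x)=\|z\|^2g/\|F_I(x)\|^2$, the vector subtracted in step 3 is

$$
\Delta=\delta\|z\|^2\,h_J/\|h_J\|^2 .
$$

**Definition 1.** The system is *isotropic* if $h(x)=z$ for all $x\ne\hat x$.

This holds for $F(x)=Az$ with $A^TA=cI_n$ and $\theta=0$, and for $F^{(i)}(x)=c_i\|z\|$ with any $\theta$. It is also the limit of tall random systems for every $\theta<1$ (Example 1). For $\lambda=0$ the iteration becomes

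$$
z_{k+1}=T_{J_k}z_k,\qquad T_Jz=z-\frac{\delta}{q_J(z)}\,z_J,\qquad q_J(z)=\frac{\|z_J\|^2}{\|z\|^2}. \tag{1}
$$

Note that $\mathbb E_Jq_J(z)=a$ for every $z\neq0$. The quadratic equations $c_i\|z\|^2=0$ give (1) with $\delta/2$ in place of $\delta$, for every $\theta$.

Theorem 2 needs only the following weaker property.

**Assumption 1.** There are $K\ge1$ and $R\ge0$ such that, whenever $\|z\|>R$, we have $F(x)\ne0$ and

- (i) $K^{-1}|z^{(j)}|\le|h^{(j)}(x)|\le K|z^{(j)}|$ for all $j$;
- (ii) $|\langle h(x),z\rangle-\delta\|z\|^2|\ge K^{-1}\|z\|^2$.

**Lemma 1.** *Let $0<\delta\le1$ and*

$$
d\mu=\|z\|^{-2}\prod_{j=1}^n|z^{(j)}|^{1/\tau-1}\,dz .
$$

*For every block $J$ and every Borel function $f\ge0$,*

$$
\int f(T_Jz)\,d\mu=\int f\,d\mu,\qquad
\int f(T_Jz)\,q_J(z)\,d\mu=\int f\cdot\big(\delta+(1-2\delta)q_J\big)\,d\mu. \tag{2}
$$

*Proof.* Put $z'=z-z_J$ and write $z_J=s\|z'\|\omega$, where $s\in\mathbb R$ and $\omega$ lies in a fixed half of the unit sphere of $\mathbb R^J$. Polar coordinates contribute the factor $|s|^{\tau-1}$, and the product over $j\in J$ contributes $|s|^{1-\tau}$. Hence $\mu$ is the product of $ds/(1+s^2)$ and a measure in $(z',\omega)$. In these coordinates $q_J=s^2/(1+s^2)$. The map $T_J$ fixes $(z',\omega)$ and sends $s$ to

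$$
B(s)=(1-\delta)s-\delta/s .
$$

For $y\ne0$ the roots of $B(s)=y$ are real and simple. Give each the weight $\pi(s)=(1+y^2)/\big((1+s^2)B'(s)\big)>0$. By a change of variables, (2) follows from

$$
\sum_{B(s)=y}\pi(s)=1,\qquad
\sum_{B(s)=y}\pi(s)\frac{s^2}{1+s^2}=\delta+(1-2\delta)\frac{y^2}{1+y^2}. \tag{3}
$$

Partial fractions give, up to a real additive constant,

$$
\frac1{B(\zeta)-y}=\sum_{B(s)=y}\frac1{B'(s)(\zeta-s)} .
$$

We have $B(\mathrm i)=\mathrm i$ and $B'(\mathrm i)=1-2\delta$. The imaginary part at $\zeta=\mathrm i$ gives the first identity in (3). Differentiating at $\zeta=\mathrm i$ gives

$$
\sum_{B(s)=y}\pi(s)\frac{s+\mathrm i}{s-\mathrm i}=(1-2\delta)\frac{y+\mathrm i}{y-\mathrm i},
$$

and its real part gives the second. ∎

The remaining lemmas concern the *gaps* $v^{(j)}=\log(\|z\|_\infty/|z^{(j)}|)\in[0,\infty]$. The smallest gap is zero. Let $d_J(v)=\min_{j\in J}v^{(j)}$, and let $D(v)=\max_Jd_J(v)$, which is the $\tau$-th largest gap. If $d_J(v)<\infty$, define

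$$
(\Gamma_Jv)^{(j)}=\begin{cases}v^{(j)}-d_J(v),&j\in J,\\ v^{(j)}+d_J(v),&j\notin J.\end{cases}
$$

Inequalities between vectors are entrywise.

**Lemma 2.** *Under Assumption 1 there are constants $C,R_1>0$ with the following property. Let $\|z_k\|>R_1$, let $v_k$ be the gaps of $z_k$, and let $d=d_{J_k}(v_k)$. If $d=\infty$, the method breaks down. Otherwise*

$$
\log\|z_{k+1}\|\ge\log\|z_k\|+d-C,\qquad v_{k+1}\ge\Gamma_{J_k}v_k-C .
$$

*Proof.* Write $z=z_k$ and $J=J_k$. If $d=\infty$, then $z_J=0$, so $h_J=0$. Otherwise let $t=\|z\|/\|z_J\|\ge1$, so that $|\log t-d|\le\frac12\log n$. Assumption 1(i) gives

$$
|\Delta^{(j)}|\le\delta K^3t^2|z^{(j)}|,\qquad \|\Delta\|\ge\delta t\|z\|/K .
$$

Since $\langle h,z-\Delta\rangle=\langle h,z\rangle-\delta\|z\|^2$, part (ii) gives $\|z\|\le K^2\|z-\Delta\|$. Thus $\|\Delta\|\le(1+K^2)\|z-\Delta\|$, and $\|z-\Delta\|\ge c_1t\|z\|$ for a constant $c_1>0$.

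Thresholding moves each entry by at most $\lambda$, so $\|z_{k+1}-(z-\Delta)\|\le2\lambda\sqrt n$. For large $R_1$ we obtain $\|z_{k+1}\|\ge c_1t\|z\|/2$, which is the first inequality.

As $S_\lambda$ is 1-Lipschitz in each entry, $|z_{k+1}^{(j)}|\le(1+\delta K^3)t^2|z^{(j)}|$ for $j\in J$. The other entries do not change. Taking logarithms gives the second inequality. ∎

Let $W$ be the compact set of all $w\in[0,\infty]^n$ with smallest entry $0$ and $D(w)=1$. Let $\Phi(w)$ be the sum of the *finite* entries of $w$.

**Lemma 3.** *If $\tau<n/2$, then $\mathbb E_J\log\big(\Phi(\Gamma_Jw)/\Phi(w)\big)>0$ for every $w\in W$.*

*Proof.* Order the entries increasingly, and let $n'\ge n-\tau+1$ of them be finite. Condition on $r=\min J$, so that $r\le n-\tau+1$ and $d_J(w)=w^{(r)}$. If $w^{(r)}=0$, the logarithm vanishes. The value $r=n-\tau+1$ has positive probability and gives $w^{(r)}=1$. It therefore suffices to show that the conditional mean is positive whenever $w^{(r)}>0$. In that case $r\ge2$.

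Put $s=n'-r$, and let $Y$ count the indices in $\{r+1,\dots,n'\}$ that lie outside $J$. Then

$$
\frac{\Phi(\Gamma_Jw)}{\Phi(w)}=1-\vartheta+\vartheta\,\frac{2Y+r-1}{s+1},\qquad
\vartheta=\frac{(s+1)w^{(r)}}{\Phi(w)}\in(0,1].
$$

By concavity of the logarithm, it is enough to prove $\mathbb E\log(2Y+r-1)>\log(s+1)$.

The variable $Y$ is hypergeometric, with $s$ draws from $p=n-r$ items of which $u=p-\tau+1$ are marked. The identity $\frac1{y+1}\binom uy=\frac1{u+1}\binom{u+1}{y+1}$ and Vandermonde's formula give

$$
\mathbb E\frac1{Y+1}\le\frac{p+1}{(s+1)(u+1)} .
$$

For $r\ge2$, the function $\xi\mapsto\log(2/\xi+r-3)$ is convex and decreasing on $(0,1]$. Put $\beta=(s+1)/(p+1)\in(0,1]$. Jensen's inequality with $\xi=1/(Y+1)$ yields

$$
\exp\mathbb E\log(2Y+r-1)\ \ge\ 2\beta(u+1)+r-3=(s+1)+\beta(n-2\tau)+(1-\beta)(r-3).
$$

For $r\ge3$ this exceeds $s+1$. For $r=2$ it does too, because $n-2\tau\ge1$ and $\beta\ge(n-\tau)/(n-1)>1/2$. ∎

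Fix $C>0$. Call a sequence of gap vectors *admissible* if each $v_k$ is a function of $J_0,\dots,J_{k-1}$ and, with $D_k=D(v_k)$,

$$
v_{k+1}\ge\Gamma_{J_k}v_k-C\ \text{ when }D_k<\infty,\qquad D_{k+1}=\infty\ \text{ when }D_k=\infty .
$$

**Lemma 4.** *Let $\tau<n/2$. There is $c>0$ such that for each $\varepsilon>0$ there is $b$ with the following property. Every admissible sequence with $D_0\ge b$ satisfies $D_k\ge e^{ck}$ for all $k$, with probability at least $1-\varepsilon$.*

*Proof.* At least $n-\tau\ge\tau$ entries of $\Gamma_Jv$ are at least $d_J(v)$. Hence

$$
D(\Gamma_Jv)\ge\max\{d_J(v),\,D(v)-d_J(v)\}\ge D(v)/2,
$$

and $D_{k+1}\ge D_k/3$ whenever $D_k\ge6C$. Put $\ell_k=\log(D_{k+1}/D_k)$, with $\ell_k=\infty$ if $D_{k+1}=\infty$. We claim that, for all large $L$, every admissible sequence with $D_0\ge4^L$ satisfies

$$
\mathbb E\sum_{k<L}\min\{\ell_k,L\}\ge1. \tag{4}
$$

Suppose that (4) fails for infinitely many $L$, and take a violating sequence for each. For large $L$ we have $D_k\ge(4/3)^L$ for all $k\le L$. Let $w_k=v_k/D_k$, or a fixed point of $W$ if $D_k=\infty$. Choose $k$ uniformly from $\{0,\dots,L-1\}$. The tuple $(w_k,J_k,w_{k+1},\ell_k)$ takes values in a compact space, with $\ell_k\in[-\log3,\infty]$. Along a subsequence it converges in law to some $(w,J,w',\ell)$, which has these properties:

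- $w$ and $w'$ have the same law, since the laws of $w_k$ and $w_{k+1}$ differ by at most $1/L$ in total variation.
- $J$ is uniform and independent of $w$.
- $\mathbb E\ell\le0$, by the failure of (4) and monotone convergence. In particular $\ell$ is integrable.
- $e^\ell w'\ge\Gamma_Jw$ almost surely, since $\Gamma_J$ is continuous on $W$ and $C/D_k\to0$.

By the last property, every infinite entry of $w$ is infinite in $w'$. The numbers of infinite entries have the same law, so the two sets of indices coincide almost surely. With $X=\log\Phi(w)$ and $X'=\log\Phi(w')$, it follows that

$$
\ell\ge\log\frac{\Phi(\Gamma_Jw)}{\Phi(w)}+X-X' .
$$

The first term on the right is bounded, because $\Phi(w)\ge1$, $\Phi(\Gamma_Jw)\ge1/2$, and these two numbers differ by at most $n$. So $(X-X')^+$ is integrable. The variables $\min\{X,N\}-\min\{X',N\}$ have mean zero and are at most $(X-X')^+$. Letting $N\to\infty$, Fatou's lemma gives $\mathbb E(X-X')\ge0$. Lemma 3 now gives $\mathbb E\ell>0$, a contradiction. This proves (4).

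Fix such an $L$ with $(4/3)^L\ge6C$. Let $Y_i=\sum_{iL\le k<(i+1)L}\min\{\ell_k,L\}$ if $D_{iL}\ge4^L$, and $Y_i=1$ otherwise. These variables are uniformly bounded and have conditional means at least $1$. By Azuma's inequality and a union bound, there is $b_1=b_1(\varepsilon)\ge0$ such that, with probability at least $1-\varepsilon$,

$$
\sum_{i<N}Y_i\ge N/2-b_1\quad\text{for all }N .
$$

If $D_0\ge4^Le^{b_1+1}$, induction on this event gives $D_{NL}\ge4^Le^{N/2+1}$ for all $N$. Between these times $D_k$ loses at most a factor $3^L$. Hence $c=1/(2L)$ works. ∎

## 3. Convergence analysis

**Theorem 1.** *Let the system be isotropic, let $\lambda=0$ and $\delta>0$, and put*

$$
\alpha=\frac n\tau\max\{1,\delta\}-2 .
$$

*For almost every $x_0$ the method never breaks down, and the following statements hold almost surely.*

*(i) If $\alpha\neq0$, then*

$$
\liminf_{k\to\infty}\frac\alpha k\log\|x_k-\hat x\|\ge\kappa>0,
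$$

*where, with $\bar a=a+\delta(1-2a)$,*

$$
\kappa=\begin{cases}a\log\dfrac a{\bar a}+(1-a)\log\dfrac{1-a}{1-\bar a},&\delta\le1,\\[2mm] (\delta-1)(2a-\delta)^2/\delta^2,&\delta>1.\end{cases}
$$

*Thus the method converges linearly if $2\tau/n>\max\{1,\delta\}$, and diverges at least exponentially if $2\tau/n<\max\{1,\delta\}$.*

*(ii) If $\alpha=0$, then $x_k$ does not converge to $\hat x$, and $\frac1k\log\|x_k-\hat x\|\to0$.*

*For $\delta>1$ these statements hold whenever $x_0-\hat x$ has no zero entry.*

*Proof.* Let $q_k=q_{J_k}(z_k)$ and $M_k=\sum_{i<k}(a-q_i)$. As long as the iteration is defined, $M_k$ is a martingale with bounded increments, so $M_k/k\to0$ almost surely.

*Case $\delta\le1$, $\alpha\ne0$.* The measure $\mu$ has the same null sets as Lebesgue measure. By Lemma 1, almost every $z_0$ never reaches a coordinate hyperplane, so there is no breakdown. In polar coordinates $d\mu=r^{\alpha-1}dr\,d\sigma$, where $\sigma$ is a finite measure on the sphere. For either sign of $\alpha$ there is therefore a constant $C_0$ with

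$$
\mu\{\|z\|^\alpha\le\varrho\}=C_0\varrho\qquad(\varrho>0). \tag{5}
$$

We have $\bar a\in(0,1)$ and $\bar a\ne a$, so $\kappa>0$. Choose $t$ with $e^{-t}=a(1-\bar a)/(\bar a(1-a))$. Convexity gives $e^{-tq}\le1-q+qe^{-t}$ on $[0,1]$. Combining this with (2) and $\mathbb E_Jq_J=a$, we obtain

$$
\mathbb E_J\int f(T_Jz)\,e^{t(a-q_J(z))}\,d\mu\le e^{ta}(1-\bar a+\bar ae^{-t})\int f\,d\mu=e^{-\kappa}\int f\,d\mu .
$$

Iteration gives $\int\mathbb E[f(z_k)e^{tM_k}]\,d\mu(z_0)\le e^{-\kappa k}\int f\,d\mu$. Take $c<c'<\kappa$, and let $f$ be the indicator of $\{\|z\|^\alpha\le e^{ck}\}$. By (5),

$$
\int\mathbb E\sum_k\mathbf 1\{\|z_k\|^\alpha\le e^{ck}\}\,e^{tM_k+(\kappa-c')k}\,d\mu(z_0)\le C_0\sum_ke^{(c-c')k}<\infty .
$$

For almost every $z_0$ the series on the left is almost surely finite. Its exponential factors tend to infinity, so only finitely many indicators are nonzero. Letting $c\uparrow\kappa$ along a sequence proves (i).

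*Case $\delta\le1$, $\alpha=0$.* Breakdown is excluded as before. Now $d\mu=r^{-1}dr\,d\sigma$, and we normalize $\sigma$ to a probability measure. Since $T_J$ is homogeneous and preserves $\mu$, the map $\hat T_J\omega=T_J\omega/\|T_J\omega\|$ preserves $\sigma$. Start from $z_0\sim\sigma$ and put $\omega_k=z_k/\|z_k\|$. Then $(\omega_k,J_k)$ is stationary. The entries outside $J$ do not change, so

$$
2\log\|T_J\omega\|=G_J(\hat T_J\omega)-G_J(\omega),\qquad G_J=-\log(1-q_J)\in L^1(\sigma). \tag{6}
$$

Let $\mathcal E$ be a shift-invariant event and $f(\omega)=\mathbb P(\mathcal E\mid\omega_0=\omega)$. Then $f=\mathbb E_J(f\circ\hat T_J)$. Expanding the square gives $\mathbb E_J\int(f\circ\hat T_J-f)^2d\sigma=0$, so $f$ is invariant under every $\hat T_J$. Lévy's zero-one law gives $\mathbf 1_{\mathcal E}=\lim f(\omega_k)=f(\omega_0)$. By (6), $\mathbb E[\mathbf 1_{\mathcal E}\log\|z_1\|]=0$. Birkhoff's theorem therefore gives $\frac1k\log\|z_k\|\to0$.

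Kesten's theorem [11] states that the partial sums $\Sigma_k$ of a stationary real sequence satisfy $\liminf\Sigma_k/k>0$ almost surely on $\{\Sigma_k\to\infty\}$. Applied to $\Sigma_k=-\log\|z_k\|$, it shows that $z_k\to0$ has probability zero. By homogeneity this proves (ii).

*Case $\delta>1$.* With $q=q_J(z)$, the map $T_J$ multiplies the entries in $J$ by $1-\delta/q<0$, so no entry becomes zero. It multiplies $\|z\|^2$ by $\rho(q)=1-2\delta+\delta^2/q$. Define

$$
V(z)=2\log\|z\|-\frac\delta\tau\sum_{j=1}^n\log|z^{(j)}| .
$$

Since $|z^{(j)}|\le\|z\|$, we have $V(z)\ge-\alpha\log\|z\|$. Moreover,

$$
V(z)-V(T_Jz)=H(q):=\delta\log(\delta/q-1)-\log\rho(q).
$$

The interval $0<q<\delta^2/(2\delta-1)$ contains $(0,1]$ and $\delta/2$. On it,

$$
H'(q)=\frac{\delta^2(\delta-1)(2q-\delta)}{q(\delta-q)\big(\delta^2-(2\delta-1)q\big)},\qquad H(\delta/2)=0 .
$$

The denominator is positive and at most $\delta^4/4$, so $H(q)\ge(\delta-1)(2q-\delta)^2/\delta^2$. Summing over the iterations gives

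$$
\alpha\log\|z_k\|\ge-V(z_0)+\frac{\delta-1}{\delta^2}\sum_{i<k}(2q_i-\delta)^2. \tag{7}
$$

Since $\frac1k\sum_{i<k}q_i\to a$, the Cauchy–Schwarz inequality proves (i).

If $\alpha=0$, then $\delta=2a$, and (7) bounds $\sum_i(q_i-a)^2$ by a constant. Hence $M_k$ is bounded in $L^2$ and converges almost surely. Also $\rho(a)=1$, so $\log\rho(q_i)=\rho'(a)(q_i-a)+O((q_i-a)^2)$. Thus $\sum_i\log\rho(q_i)$ converges, and $\|z_k\|$ has a finite positive limit. ∎

**Remark 1.** For $\delta>1$, part (i) is stable under perturbation. If every ratio $h^{(j)}/z^{(j)}$ lies in $[1-\epsilon,1+\epsilon]$, each multiplier $1-\delta/q$ changes by a factor $1+O(\epsilon)$, with a constant depending only on $\delta$. The same proof gives (i) with $\kappa-O(\epsilon)$. For the value $\delta=1.2$ used in [1], the threshold is $\tau>0.6n$. The experiments there, on non-isotropic systems, all use $\tau\ge0.72n$.

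**Theorem 2.** *Suppose that Assumption 1 holds, $\lambda\ge0$ and $\tau<n/2$. There is $c>0$ such that for each $\varepsilon>0$ there is $b$ with the following property. If $\|z_0\|\ge b$ and $\tau$ entries of $z_0$ have modulus at most $\|z_0\|/b$, then, with probability at least $1-\varepsilon$, Algorithm 1 either breaks down or satisfies*

$$
\|x_k-\hat x\|\ge\exp(e^{ck})\quad\text{for all }k .
$$

*Proof.* Let $k_*$ be the first time at which $\|z_k\|\le R_1$ or the method breaks down. For $k\le k_*$ let $v_k$ be the gaps of $z_k$. From time $k_*$ on, set $v_{k+1}=\Gamma_{J_k}v_k$ if $D_k<\infty$, and $v_{k+1}=v_k$ otherwise. By Lemma 2 this sequence is admissible, and $D_0\ge\log(b/\sqrt n)$. For large $b$, Lemma 4 gives $D_k\ge e^{c_0k}$ for all $k$, with probability at least $1-\varepsilon/2$. Here $c_0>0$ does not depend on $\varepsilon$.

Given the past, the event $d_{J_i}(v_i)=D_i$ has probability at least $1/\binom n\tau$. A union bound gives $k_0$ such that, with probability at least $1-\varepsilon/2$, this event occurs for some $i\in[k/2,k)$ for every $k\ge k_0$.

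Suppose that both conclusions hold and that there is no breakdown. For every finite $k\le k_*$, Lemma 2 gives

$$
\log\|z_k\|\ge\log b-Ck+e^{c_0k/2}\,\mathbf 1\{k\ge k_0\}.
$$

For large $b$ the right side exceeds both $\log R_1$ and $e^{c_0k/3}$ for all $k$. Hence $k_*=\infty$, and $c=c_0/3$ works. ∎

The range $\tau<n/2$ is sharp. Isotropic systems with $\delta<1$ satisfy Assumption 1. For $\lambda=0$ and $\tau\ge n/2$, Theorem 1 excludes both breakdown and exponential growth for almost every initial point.

## 4. Examples

The following examples are exact, and no numerical experiments are used.

**Example 1 (tall random systems).** Let $F(x)=Az$, where the rows $a_i$ are independent and uniform on the unit sphere, and let $\theta<1$. As $m\to\infty$, almost surely $\max_i\langle a_i,z\rangle^2\to1$ uniformly over unit vectors $z$. The uniform law of large numbers for Vapnik–Chervonenkis classes then gives, uniformly,

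$$
g/m\to\mathbb E\big[a_1\langle a_1,z\rangle\mathbf 1\{\langle a_1,z\rangle^2\ge\theta\}\big].
$$

By rotational symmetry the limit is a positive multiple of $z$. Since $\|F_I\|^2=\langle g,z\rangle$, we get $h\to z$ uniformly on the sphere. For $\lambda=0$ and almost every $x_0$, each fixed iterate therefore converges to the corresponding iterate of (1).

**Example 2 (systems satisfying Assumption 1).**

- Let $F(x)=Az$, where $A$ has orthogonal columns of arbitrary nonzero lengths, and let $\theta=0$. Then $h=\|z\|^2A^TAz/\|Az\|^2$, and any $\delta\ne1$ is covered.
- Let $F^{(i)}(x)=\frac12\langle z,A^{(i)}z\rangle$ with positive definite diagonal matrices $A^{(i)}$. Then $g=\sum_{i\in I}F^{(i)}A^{(i)}z$ and $\langle h,z\rangle=2\|z\|^2$. Any $\theta$ and any $\delta\ne2$ are covered.
- Let $F(x)=(1+\|z\|^2)z$, whose Jacobian at $\hat x$ is the identity. For $\|z\|\ge1$,
$$
\frac{h^{(j)}}{z^{(j)}}=\frac{\|z\|^2}{\|z_I\|^2}\mathbf 1\{j\in I\}+\frac{2\|z\|^2}{1+\|z\|^2}\in[1,n+2],
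$$
and $\langle h,z\rangle\ge2\|z\|^2$. Any $\theta$ and any $\delta<2$ are covered.

**Example 3 (Markov triples).** In (1) take $n=3$, $\delta=1$ and $z_0=(1,1,1)$. For $\tau=1$, the moduli $(u,v,w)$ of the entries change by moves such as $w\mapsto(u^2+v^2)/w$. They perform the simple random walk on the tree of positive integer solutions of $u^2+v^2+w^2=3uvw$, and $\|z_k\|^2=3uvw$. For $\tau=2$, the moduli are $(u,v,w)/(uvw)$ for the same walk, and $\|z_k\|^2=3/(uvw)$. The walk is transient, so the first iteration diverges and the second converges.

**Example 4 (failure in mean square).** Let $F(x)=Az$ with $A$ an $n\times n$ Hadamard matrix. Take $\lambda=0$, and any $\theta<1$, $\delta>0$ and $\tau\le n-2$. Choose $Q>1$ with $(Q-1)^2\ge\theta(Q+1)^2$. If one modulus $|z^{(j)}|$ is at least $Q$ times the sum of the others, then all rows are selected and the step is (1).

Let $z_0$ vanish on a set $P\subset\{4,\dots,n\}$ of size $\tau-1$. Let its first three entries be $1,\varrho,\varrho^2$, where $\varrho\ge\max\{nQ,4/\delta\}$, and let the others lie in $[-1,1]$. Suppose that the blocks $P\cup\{1\}$, $P\cup\{2\}$, $P\cup\{3\}$ occur cyclically. Put $y_i=\varrho^i$ for $i\le2$, and let $y_{k+3}$ be the modulus produced at step $k$. By induction, the ratios $y_{k+1}/y_k$ stay at least $\varrho$, all rows are selected, and

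$$
y_{k+3}\ge\delta y_{k+2}^2/y_k-y_k\ge\tfrac\delta2\,y_{k+2}^2/y_k .
$$

The numbers $r_k=\frac\delta2y_{k+1}/y_k$ satisfy $r_{k+2}\ge r_{k+1}r_k$ and $r_0=r_1\ge2$, so they grow doubly exponentially. The first $k$ blocks follow this pattern with probability $\binom n\tau^{-k}$. Hence $\mathbb E\|x_k-\hat x\|^2$ grows doubly exponentially on a perfectly conditioned linear system, within the parameter range of [1], whatever convention is used at a zero denominator.

## 5. Conclusions

Reducing the relaxation parameter does not make small column blocks safe in the GDBNK method. On isotropic systems the exact condition for almost sure convergence is $2\tau/n>\max\{1,\delta\}$. Below half of the columns, the instability persists under Assumption 1 for any conditioning, greedy threshold and sparsity weight.

Two questions remain open. For finite linear systems with $\theta>0$, we have obtained a finite-horizon limit and a mean-square counterexample, but not an almost sure threshold. The threshold for general Jacobians with non-orthogonal columns is also not determined here.

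## References

[1] W. Bao, J. Li, L. Xing, W. Li, A greedy double-block nonlinear Bregman-Kaczmarz method for nonlinear equations, arXiv:2610.15676.

[2] R. Gower, D. A. Lorenz, M. Winkler, A Bregman-Kaczmarz method for nonlinear systems of equations, Comput. Optim. Appl. 87 (2024) 1059–1098.

[3] W. Bao, N. Jiang, L. Xing, W. Li, On a stochastic column-block Bregman method for nonlinear systems, arXiv:2605.07136.

[4] G. Omiya, P.-L. Poirion, A. Takeda, Randomized subspace gradient descent without smoothness information: adapting to matrix smoothness, arXiv:2612.46709.

[5] F. Orabona, R. D'Orazio, New perspectives on the Polyak stepsize: surrogate functions and negative results, arXiv:2505.20219.

[6] G. Letac, Which functions preserve Cauchy laws?, Proc. Amer. Math. Soc. 67 (1977) 277–286.

[7] W. Chin, P. Jung, G. Markowsky, A note on invariance of the Cauchy and related distributions, arXiv:1908.04006.

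[8] G. E. Crooks, Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences, Phys. Rev. E 60 (1999) 2721–2726.

[9] D. Zagier, On the number of Markoff numbers below a given bound, Math. Comp. 39 (1982) 709–723.

[10] H. Furstenberg, Y. Kifer, Random matrix products and measures on projective spaces, Israel J. Math. 46 (1983) 12–32.

[11] H. Kesten, Sums of stationary sequences cannot grow slower than linearly, Proc. Amer. Math. Soc. 49 (1975) 205–211.
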